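# DET-LSH Has No Exponent Below One: Tight Worst-Case Bounds for Dynamic Encoding Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

DET-LSH (Wei, Peng, Lee and Palpanas, 2024) encodes Gaussian projections by their quantiles and stores the codes in prefix trees, called DE-Trees. Its known query bound is linear in the number $n$ of points, whereas classical locality-sensitive hashing (LSH) achieves $n^\rho$ with $\rho<1$. We determine what DET-LSH can achieve on worst-case data when all its parameters are tuned. With its own splitting rule, the optimal query cost for approximation ratio $c$ is
$$n\exp\big(-(\gamma(c)+o(1))\sqrt{\ln n}\big),$$
where $\gamma(c)>0$ is explicit. A new splitting rule lowers the cost to $n^{1-\Theta(1/\log\log n)}$ with a single tree. This order is optimal for any number of DE-Trees, even trees built with knowledge of the query. So DET-LSH can be made sublinear on every dataset, but it never attains an exponent $\rho<1$.

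## 1 Introduction

**Background and Problem.** Given $n$ points in $\mathbb R^d$ and a query with a point within distance $r$, an $(r,c)$-approximate near neighbor (ANN) search must return a point within distance $cr$. LSH methods are usually compared by the exponent $\rho$ in their query cost $n^\rho$ [3, 4].

**Prior Work.** DET-LSH [1] projects the data into $L$ spaces of dimension $K$. It cuts each projected axis into $N$ equally populated regions and indexes the resulting binary codes in a DE-Tree. A query runs a Euclidean range search in each tree. Both [1] and its 2026 extension [2] bound the query time by $O(n(\beta d+\log N))$, where $\beta$ is the fraction of points verified.

**Limitations and Motivation.** That analysis keeps $K$ and $L$ constant, while classical LSH obtains its exponent by letting them grow with $n$. Does the same work for DET-LSH? Collision probabilities do not settle this. The regions are defined by ranks, so points far from the query decide how the space near it can be cut.

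**Our Results.** Put $J(s)=\frac12(s-1-\ln s)$ for $0<s\le1$ and $J(s)=0$ for $s>1$. Define
$$\psi(t)=\frac{J(t/c^2)-J(t)}{\sqrt{J(t/c^2)}},\qquad \gamma(c)=\max_{0<t\le1}\psi(t).$$
The maximum exists because $\psi(t)\to0$ as $t\to0$. For $c=1.5$, we have $\gamma(c)\approx0.44$ and $\psi(1)\approx0.36$. We prove the following for every fixed $c>1$.

- With the splitting rule of [1], the best worst-case cost is $n\,e^{-(\gamma(c)+o(1))\sqrt{\ln n}}$. With a bounded number of trees, $\psi(1)$ replaces $\gamma(c)$ (Theorems 1 and 3).
- Changing only the choice of splits gives cost $n^{1-\Omega(1/\log\log n)}$ (Theorem 2).
- Every choice of splits and parameters has cost at least $n^{1-O(1/\log\log n)}$ (Theorem 4).

The upper bounds assume nothing about the data's distribution or spread. The lower bounds use polylogarithmic dimension.

## 2 Related Work

### 2.1 Projection-based Methods

SRS [5] and Anagnostopoulos, Emiris and Psarros [6] project to few dimensions and bound the expected number of false candidates. We use the same first-moment principle. With BBD-trees, [6] obtains query exponent $1-\Theta(1/\log\log n)$ for fixed $c$. That upper bound concerns geometric cells, and its loss comes from their dependence on dimension. Other structures achieve $\rho<1$ in linear or near-linear space for every $c>1$ [4, 6, 7]. Theorem 4 separates DE-Trees from those structures.

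### 2.2 Tree Structures

Equally populated regions appear in the VA-file [8], and prefix splitting comes from iSAX [9]. The authors of Dumpy [10] observe that balanced splits can refine the same few dimensions repeatedly. Theorem 3 gives the exact worst-case price of this effect in DET-LSH.

Bazzani and Dasgupta [11] prove that exact search in round-robin $k$-d trees fails to prune when few coordinates have been split. Pestov [12] uses uniform convergence to prove lower bounds for data-dependent trees. We borrow both ideas. We know of no earlier sublinear worst-case bound or lower bound for DE-Trees.

## 3 Preliminaries

### 3.1 Problem Definition

The dataset consists of $n=2^\ell$ distinct points. Constants may depend on $c$, and $n$ is large. For the analysis we translate and scale so that the query is $0$ and $r=1$. A point $o$ is *far* if $\|o\|>c$. For an interval or box $Q$, let $\operatorname{dist}(Q)$ be its distance from the origin.

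**Definition 1 (Dynamic encoding).** Let $G$ be a $K\times d$ standard Gaussian matrix with rows $g_j$, and let $N\in[2,n]$ be a power of two. The *breakpoints* of dimension $j$ are the values $g_j\cdot o$ of ranks $n/N,2n/N,\dots,n-n/N$. They cut $\mathbb R$ into $N$ *regions*, closed on the right and numbered in binary. The regions whose numbers share a prefix form a *prefix interval*. A *cell* is a product of $K$ regions.

In [1] the outer regions end at the extreme data values. This can only help our upper bounds. It changes no distance in our lower bounds, where the projected query lies between those values.

**Definition 2 (DE-Tree).** A node is a product of prefix intervals. The first layer consists of the $2^K$ nodes with one bit in each dimension. Each further split adds one bit in one dimension. Points are stored in the leaves. A *builder* is any procedure that chooses the splits.

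The *most-even builder* of [1] splits full leaves in the dimension whose next bit divides their points most evenly. A leaf that is a single cell is allowed to overflow. Ties are not specified in [1], and our results hold for both of the following versions.

- *Bulk:* all points of the node are counted, and ties are broken arbitrarily.
- *Incremental:* points arrive in any order, only those inserted so far are counted, and ties go to the lowest dimension.

**Definition 3 (Query and cost).** A range query of radius $\epsilon$ visits the first layer and the children of each visited node with $\operatorname{dist}\le\epsilon$. It reads the leaves with $\operatorname{dist}\le\epsilon$ and reports their points with $\|Go\|\le\epsilon$.

An ANN query does this in $L$ trees with independent matrices. It may stop after any tree, based on the points reported so far. It returns the closest reported point if that point is not far.

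A setting of the parameters is *valid* if every query with a point within distance $1$ succeeds with probability at least $\delta=\frac12-\frac1e$. Its *cost* is the worst-case expected number of nodes visited plus far entries read.

This models Algorithms 4–6 of [1], with the success probability stated there. Entries that are not far are correct answers, so they are not charged. A search that halts on reading one takes expected time $O((d+K)\cdot\text{cost})$.

### 3.2 The $\chi^2$ Distribution

Let $F_k$ be the distribution function of $\chi^2(k)$. One tree reports a point at distance $1$ with probability
$$p=F_K(\epsilon^2).$$
We use that $F_k(k)\ge\frac12$ [13].

**Lemma 1.** *Uniformly in $k\ge1$ and $s>0$,*
$$\Omega(k^{-1/2})\,e^{-kJ(s)}\le F_k(sk)\le e^{-kJ(s)}.$$

*Proof.* The upper bound is Chernoff's. With $h=k/2$, the gamma integral gives $F_k(sk)\ge e^{-sh}(sh)^h/\Gamma(h+1)$. Stirling's formula proves the lower bound for $s\le1$, and monotonicity extends it to $s>1$. ∎

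## 4 The Staged DE-Tree Method

### 4.1 Encoding Phase

We keep the encoding of [1]. Although its regions can be arbitrarily wide, they mislead the search about few points.

Fix $t\in(0,1]$, and put $\lambda=\frac12(t^{-1}-c^{-2})$ and $a=\sqrt t/c$. Let $Z\ge0$ be an independent variable with $\Pr[Z\ge s]=e^{-\lambda s^2}$. For a far point $o$,
$$\Pr[|g_j\cdot o|\le Z]=(1+2\lambda\|o\|^2)^{-1/2}\le a,\qquad e^{\lambda t}a=e^{-J(t/c^2)}<1.\tag{1}$$

**Lemma 2.** *Among disjoint intervals, at most two have $\operatorname{dist}\le s$ without lying inside $[-s,s]$.*

*Proof.* Each such interval contains $(s,s+\eta)$ or $(-s-\eta,-s)$ for some $\eta>0$. ∎

**Lemma 3.** *The expected number of far points whose cell has $\operatorname{dist}\le\sqrt{tK}$ is at most*
$$n\left(e^{1-KJ(t/c^2)}+\frac{2K}{aN}\right).$$

*Proof.* Let $D_j(o)$ be the distance from $0$ to the region of $o$ in dimension $j$. It depends only on $g_j$, so $D_1(o),\dots,D_K(o)$ are i.i.d. Put
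$$\Delta(o)=\Pr[D_1(o)\le Z<|g_1\cdot o|].$$
By Lemma 2, $\sum_o\Delta(o)\le2n/N$. Hence at most $2nK/(aN)$ points have $\Delta(o)>a/K$.

Every other far point satisfies $\mathbb E\,e^{-\lambda D_j(o)^2}=\Pr[D_j(o)\le Z]\le a(1+1/K)$. Markov's inequality and (1) then give
$$\Pr\Big[\sum_jD_j(o)^2\le tK\Big]\le e^{\lambda tK}a^K(1+1/K)^K\le e^{1-KJ(t/c^2)}.\qquad∎$$

### 4.2 Indexing Phase

The new builder uses $N=n$ and an integer constant $M\ge2$. It refines each dimension until the local points are spread out, even when the first several bits separate nothing.

> **Algorithm 1 (Staged builder).** Start with the box $\mathbb R^K$. In stage $j=1,\dots,K$, process each current box as follows, where $w$ is its number of points.
> 1. Split it by the first bit of dimension $j$.
> 2. If $w\ge M$, keep splitting in dimension $j$ every piece that holds more than $w/M$ points.

Step 2 terminates because each region holds one point. At each of the $\ell$ prefix lengths, fewer than $M$ pieces of a box are split. So each box yields at most $M\ell$ pieces, and there are at most $(M\ell)^K$ final boxes.

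Every final box has at least one bit in each dimension. Performing these first-bit splits before all the others produces a DE-Tree whose leaves are exactly the final boxes. Construction takes time $O(nK(d+\log n))$ when $(M\ell)^K\le n$.

### 4.3 Query Phase

The query algorithm is unchanged. We use one tree and $\epsilon=\sqrt K$, which is valid because $F_K(K)\ge\frac12$. The index does not depend on $r$.

## 5 Theoretical Analysis

### 5.1 Upper Bounds

**Theorem 1.** *The most-even builder has a valid setting of cost at most $n\,e^{-(\gamma(c)-o(1))\sqrt{\ln n}}$. With $L=1$, the same holds with $\psi(1)$ in place of $\gamma(c)$.*

*Proof.* Fix $t\in(0,1]$, and write $x=J(t/c^2)$ and $y=J(t)$. Choose
$$K=\Big\lfloor\sqrt{(\ln n-\ln^{3/4}n)/x}\Big\rfloor,\qquad \epsilon^2=tK,\qquad L=\lceil1/p\rceil.$$
Let $N$ be the least power of two that is at least $e^{Kx}$. Use constant leaf capacity and no early stopping. The success probability is at least $1-1/e$, and $L=O(\sqrt K e^{Ky})$ by Lemma 1.

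A tree has $O(N^K)$ nodes, and
$$N^K\le2^Kn\,e^{-\ln^{3/4}n}=O(ne^{-Kx}).$$
Each leaf holds $O(1)$ points or is a single cell. By Lemma 3, one tree therefore costs $O(Kne^{-Kx})$. The total is at most
$$n\,e^{-K(x-y)+O(\ln K)}=n\,e^{-(\psi(t)-o(1))\sqrt{\ln n}}.$$
Now maximize over $t$. For $t=1$, one tree is already valid. ∎

**Theorem 2.** *With suitable $M$ and $K$, one staged DE-Tree has $O(\sqrt n)$ nodes and cost $n^{1-\Omega(1/\log\log n)}$.*

*Proof.* Take $t=1$. By (1), we can choose $\theta\in(0,1)$ and then $M$ so that
$$\kappa=e^\lambda(a^\theta+2M^{\theta-1})<1.$$
For a box $Q$, let $w(Q)$ count its points and $u(Q)$ its far points. Call a box *regular* if each box containing it at an earlier stage held at least $M$ points. Define
$$\Phi_j=\sum_{Q\text{ regular after stage }j}e^{-\lambda\operatorname{dist}(Q)^2}\,u(Q)^\theta w(Q)^{1-\theta}.$$
Then $\Phi_0\le n$.

Condition on $g_1,\dots,g_{j-1}$. Consider a regular box after stage $j-1$, with counts $u$ and $w\ge M$. Its pieces have $j$-th sides $I_i$ and counts $u_i$ and $w_i\le w/M$. Let $u_Z$ count its far points with $|g_j\cdot o|\le Z$.

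Apply Hölder's inequality to the pieces inside $[-Z,Z]$, and Lemma 2 to the others:
$$\sum_{i:\operatorname{dist}(I_i)\le Z}u_i^\theta w_i^{1-\theta}\le u_Z^\theta w^{1-\theta}+2u^\theta(w/M)^{1-\theta}.$$
Averaging over $Z$ turns the left side into $\sum_ie^{-\lambda\operatorname{dist}(I_i)^2}u_i^\theta w_i^{1-\theta}$. By (1) and Jensen's inequality, $\mathbb E\,u_Z^\theta\le(au)^\theta$. Squared distances add over dimensions, so
$$\mathbb E\Phi_j\le(a^\theta+2M^{\theta-1})\,\mathbb E\Phi_{j-1}.$$

Since $u\le u^\theta w^{1-\theta}$, the regular leaves with $\operatorname{dist}\le\sqrt K$ hold at most $e^{\lambda K}\Phi_K$ far points. Each irregular leaf holds fewer than $M$ points. The cost is thus at most
$$(M+2)(M\ell)^K+n\kappa^K.$$
Take $K=\lfloor\ln n/(2\ln(M\ell))\rfloor$. ∎

### 5.2 Tools for Lower Bounds

From now on $K\le\ell$, since otherwise the first layer alone costs more than $n$.

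**Lemma 4.** *Suppose one data point has norm $1$ and all others are far. Let $W(G)$ be the least range-query cost among the trees that the builder can produce from $G$. Every valid setting has $Lp\ge\delta$ and cost at least $\delta\,\mathbb EW/p$.*

*Proof.* Let $E_i$ be the event that tree $i$ is queried. The reported points depend only on the matrices, so $E_i$ is independent of $G_i$. Validity gives $\delta\le p\sum_i\Pr[E_i]$, while the cost is at least $\mathbb EW\sum_i\Pr[E_i]$. ∎

Let $d=\ell^8$ and $\sqrt n\le m\le n$. A *cloud* $A$ of size $m$ consists of the unit vector $e_1$ and $m-1$ independent samples from $\mathcal N(0,\sigma^2I_d/d)$, where $\sigma=c(1+\ell^{-3})$. Write $\mu_1=\mathcal N(0,c^2)$ and $\mu=\mu_1^{\otimes K}$.

**Lemma 5.** *With probability $1-o(1)$ over $A$ and $G$, every sample has norm in $(c,2c)$, and every axis-parallel box $Q$ satisfies*
$$\tfrac14m\mu(Q)-\ell^3\le|\{o\in A:Go\in Q\}|\le4m\mu(Q)+\ell^3,\tag{2}$$
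*whether or not $e_1$ is counted.*

*Proof.* By $\chi^2$ concentration, each norm condition fails with probability $e^{-\Omega(\ell^2)}$.

The singular values of $G$ lie within $\sqrt d\pm(\sqrt K+s)$ with probability at least $1-2e^{-s^2/2}$ [14]. Take $s=\sqrt\ell$ and fix such a $G$. The projected samples are then i.i.d. centered Gaussians with covariance $c^2(I+O(\ell^{-3}))$ in operator norm. On $\|y\|\le c\ell$ their density is $1+o(1)$ times that of $\mu$. Both laws give the complement mass $e^{-\Omega(\ell^2)}$.

So the number of samples in a fixed box is binomial with mean $\nu=(1+o(1))m\mu(Q)\pm1$. By Chernoff's bounds, it lies in $[\nu/2-\ell^3/2,\ 2\nu+\ell^3/2]$ except with probability $e^{-\Omega(\ell^3)}$.

Take a union bound over the $e^{O(\ell^2)}$ boxes whose endpoints are $\mu_1$-quantiles of orders $i/n^2$. Every box lies between two of these (the inner one possibly empty) whose masses differ by at most $2K/n^2$. This gives (2). ∎

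Below we intersect this event with other events of probability $1-o(1)$. By averaging, we can fix a cloud for which the intersection has probability at least $\frac12$ over $G$. Thus each hard dataset is fixed before the matrices are drawn.

Put $\tau=\ell^4/m$. Call a box *heavy* if its $\mu$-mass is at least $\tau$, and *light* otherwise. Regard the first layer as the result of $K$ rounds of binary splits. On each downward path, the *terminal* node is the first light node, or the leaf if there is none. The terminal boxes partition $\mathbb R^K$.

**Lemma 6.** *Assume (2). If the terminal boxes with $\operatorname{dist}\le\epsilon$ have total mass $U$, then the range query costs at least $U/\tau$.*

*Proof.* Let $Q$ be such a box. It is visited, or it lies above the first layer and contains a visited node. If $Q$ is light, this visit costs $1\ge\mu(Q)/\tau$. If $Q$ is heavy, it is a leaf, and by (2) it holds at least $m\mu(Q)/8\ge\mu(Q)/\tau$ far entries. These charges are disjoint. ∎

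### 5.3 Lower Bound for the Most-Even Builder

**Theorem 3.** *Every valid setting of the most-even builder has cost at least $n\,e^{-(\gamma(c)+o(1))\sqrt{\ln n}}$. If $L=O(1)$, the same holds with $\psi(1)$ in place of $\gamma(c)$.*

*Proof.* One dataset penalizes small alphabets, and another penalizes large ones.

**Small alphabets.** Take the points $-e_1$ and $(c+i)e_1$ for $2\le i\le n$. If $N<n$, the first $n/N$ points on this line share a region in every dimension, and that region contains $0$. Their leaf is always read. Thus $W\ge n/N$, which also holds trivially for $N=n$. By Lemma 4,
$$\text{cost}\ge\frac{\delta n}{Np}.\tag{3}$$
Put $b=\ln N$. If $b\le\ell^{1/4}$, then (3) proves the theorem. Assume $b>\ell^{1/4}$ from now on.

**Large alphabets.** Take a cloud $A$ of size $m=n/4$, together with the points $i\,n^2e_1$ for $1\le i\le3n/4$. With probability $1-o(1)$, all rows satisfy $|g_{j1}|\ge1/n$ and $\|g_j\|\le2\sqrt d$. Then $A$ is exactly the lowest or highest quarter of the data in every dimension. By (2), it has values on both sides of $0$ in every dimension.

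All of $A$ lies in one first-layer node. If that node is a leaf, the query reads all of $A$. Otherwise, whichever dimension is split, one child $v$ holds exactly $A$.

At or below $v$, call a dimension *used* if it has at least two bits. Call it *exhausted* if it has all its bits, and *active* if it is used but not exhausted. Splitting an unused dimension sends all points to one child. We discard the other child.

Widen each side that contains the smallest value of $A$ to $-\infty$, and each side that contains the largest to $+\infty$. This changes neither the distance of a box nor its cloud points. Now $v$ is $\mathbb R^K$, unused sides are $\mathbb R$, and each internal box is partitioned by its remaining children. We define terminal nodes using these boxes, and the proof of Lemma 6 applies unchanged.

*Claim: down to the terminal nodes, each node has at most one active dimension.*

This holds at $v$. It suffices to show that a heavy node with one active dimension is never split in an unused one.

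For the bulk builder, let $I$ be the active side. Since $\mu_1(I)\ge\tau$, (2) shows that $I$ contains at least $m\mu_1(I)/8$ values of $A$. Each half $I'$ contains half of these values, so (2) gives $\mu_1(I')\ge\mu_1(I)/128$. Both prospective children therefore have mass at least $\tau/128$, and both are nonempty by (2). The active dimension is thus strictly more even than any unused one.

For the incremental builder, all dimensions divide the first-layer node identically, so dimension $1$ is chosen. Below it, an unused dimension always gives the least even division possible. The tie rule therefore exhausts the dimensions in the order $1,2,\dots$. This proves the claim.

An exhausted side $I$ of a heavy node contains $n/N$ values. Hence $m\mu_1(I)/8\le n/N$, that is, $\mu_1(I)\le32/N$. As $\tau\ge1/n$, a heavy node has at most $\ln n/\ln(N/32)$ exhausted dimensions. By the claim, every terminal node uses at most
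$$k=\min\Big\{K,\ \Big\lfloor\frac{\ln n}{\ln(N/32)}\Big\rfloor+2\Big\}$$
dimensions.

Fix the tree and follow an independent $X\sim\mu$ to its terminal node. Reveal $X_j$ when dimension $j$ is first used. Then reveal further coordinates until $k$ have been seen. Each index is determined by the values already revealed, so the $k$ values are i.i.d. with law $\mu_1$. Their sum of squares is at least the squared distance of the terminal box. Hence $U\ge F_k(\epsilon^2/c^2)$.

Combine Lemmas 4 and 6 with (3), using $p\le F_k(\epsilon^2)$:
$$\text{cost}\ge\frac{\delta n}{8\ell^4}\cdot\frac{\max\{1/N,\ F_k(\epsilon^2/c^2)\}}{F_k(\epsilon^2)}.\tag{4}$$

**Optimization.** Write $\text{cost}=ne^{-S}$, $t=\epsilon^2/k$, $x=J(t/c^2)$ and $y=J(t)$. Since $-1/(2s)\le J'(s)\le0$, we have $0\le x-y\le\ln c$. By (4) and Lemma 1,
$$S\le\min\{b,kx\}-ky+O(\ln\ell).\tag{5}$$
If $x=0$ or $k\le\ell^{1/3}$, this is $o(\sqrt\ell)$. Otherwise $b=O(\ell^{2/3})$, and the definition of $k$ gives $bk\le(1+o(1))\ln n$. Moreover,
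$$\min\{b,kx\}-ky\le\min\{b,kx\}\Big(1-\frac yx\Big)\le\sqrt{bk}\,\frac{x-y}{\sqrt x}.$$
For $t\le1$ the last fraction is $\psi(t)$. For $t>1$ it is $\sqrt x\le\psi(1)$. Thus $S\le(\gamma(c)+o(1))\sqrt{\ln n}$.

Finally, let $L=O(1)$. Then $e^{-ky}\ge p\ge\delta/L$, so $k>\ell^{1/3}$ forces $y=o(1)$. Hence $t\ge1-o(1)$, and the fraction is at most $\sqrt x\le\psi(1)+o(1)$. ∎

### 5.4 Lower Bound for Every Builder

We construct a dataset on which, in almost every dimension, each prefix interval is either very thin or unbounded below. Call an interval that is unbounded below a *ray*; this includes $\mathbb R$. The next lemma shows that rays contribute little to pruning.

**Lemma 7.** *There is $C=C(c)$ with the following property. Partition $\mathbb R^K$ into finitely many boxes, each with at most $k$ sides that are not rays, where $k\ge1$. Then the boxes with $\operatorname{dist}\le\epsilon$ have total mass $U\ge e^{-Ck}F_K(\epsilon^2)$.*

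*Proof.* Put $t=\epsilon^2/K$, and let $C_0\ge2$ be a large constant.

**Case 1: $K\le C_0k$.** The boxes in question cover the ball of radius $\epsilon$. The density of $\mu$ is at least $c^{-K}$ times the standard Gaussian density. So $U\ge c^{-C_0k}F_K(\epsilon^2)$.

**Case 2: $K>C_0k$ and $t\ge10^{-4}$.** Group the boxes by their set $T$ of non-ray dimensions. Two boxes in one group have disjoint projections onto the coordinates $T$. Otherwise, taking all other coordinates very negative would give a common point.

For a ray $I$, the Gaussian tail bound gives $\mu_1(I)e^{\operatorname{dist}(I)^2/(4c^2)}\le1$. For any interval $I$, the same quantity is at most $\int_Ie^{s^2/(4c^2)}d\mu_1(s)$, and this integral over $\mathbb R$ equals $\sqrt2$. Therefore
$$\sum_Q\mu(Q)e^{\operatorname{dist}(Q)^2/(4c^2)}\le\sum_{|T|\le k}2^{|T|/2}\le(4K/k)^k.$$
By Markov's inequality, $1-U\le(4K/k)^ke^{-tK/(4c^2)}$. This is at most $\frac12$ when $C_0$ is large.

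**Case 3: $K>C_0k$ and $t<10^{-4}$.** Let $\omega$ be the uniform probability measure on the cube $[0,\sqrt t]^K$, which lies in the ball. Consider a box with $\omega(Q)>0$. Its rays have $\mu_1$-mass at least $\frac12$. The density of $\mu_1$ on $[0,\sqrt t]$ is at least $1/(5c)$. Hence
$$\mu(Q)\ge5^{-K}(\sqrt t/c)^k\,\omega(Q).$$
Sum over these boxes and use $k\le K/2$, $t^{1/4}<1/(5\sqrt e)$ and Lemma 1:
$$U\ge c^{-k}(t^{1/4}/5)^K\ge c^{-k}(et)^{K/2}\ge c^{-k}F_K(tK).\qquad∎$$

**Theorem 4.** *Every valid setting of every builder has cost at least $n^{1-O(1/\log\log n)}$. This holds for any number of trees, even if the builder knows the query.*

*Proof.* We may take $N=n$, since this only adds possible splits. Put $H=\lfloor\sqrt\ell\rfloor$. The dataset consists of a cloud of size $m=n2^{-H-1}$ and the far points
$$o_h=2c\,e_1+H^{-1/2}\Big(\log_2\frac hn+\frac H2\Big)e_2,\qquad1\le h\le n-m.$$
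We call the latter the *ruler*. Halving the index moves a ruler point by a fixed short step.

Fix a dimension $j$, and reflect its axis if necessary so that $\xi=g_{j2}>0$. Reflection preserves $\mu$ and all distances from the origin. Put $\alpha=2c\,g_{j1}$.

For $1\le i\le H$, let $z_i$ be the breakpoint that cuts off the lowest $R=n2^{-i}$ points. It has rank $R$, or $R+1$ if the axis was reflected. As $m\le R/2$, it lies between the projections of $o_{R/2}$ and $o_{R+1}$. Thus
$$\big|z_i-\alpha-\xi H^{-1/2}(H/2-i)\big|\le\xi H^{-1/2}.\tag{6}$$

Call the dimension *good* if $H^{-1/4}\le\xi\le H^{1/8}$ and $|\alpha|\le H^{1/8}$. This fails with probability $O(\ell^{-1/8})$. By Markov's inequality, with probability $1-o(1)$ at most $\ell^{0.9}$ dimensions are not good. In a good dimension, (6) gives
$$z_1\ge\tfrac13H^{1/4},\qquad z_H\le-\tfrac13H^{1/4},\qquad z_i-z_{i+1}\le3H^{-3/8}.$$

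Number the regions along the reflected axis. A prefix interval that is not a ray has a prefix beginning $0^i1$ for some $i\ge0$. It lies in $[z_1,\infty)$ if $i=0$, in $[z_{i+1},z_i]$ if $1\le i<H$, and in $(-\infty,z_H]$ otherwise. In a good dimension, its $\mu_1$-mass is therefore at most $H^{-1/4}$.

A heavy box has mass at least $1/n$, so it has at most $4\ln n/\ln H$ non-ray sides in good dimensions. Each terminal box comes from a heavy box by one split. Consequently, in *every* DE-Tree on this encoding, each terminal box has at most
$$k=\Big\lceil\ell^{0.9}+\frac{4\ln n}{\ln H}\Big\rceil+1=O(\ell/\ln\ell)$$
non-ray sides.

Lemmas 6 and 7 give $W\ge e^{-Ck}p/\tau$ with probability at least $\frac12$. By Lemma 4,
$$\text{cost}\ge\frac{\delta\,e^{-Ck}}{2\tau}=\frac{\delta\,n\,2^{-H}e^{-Ck}}{4\ell^4}=n^{1-O(1/\log\log n)}.\qquad∎$$

### 5.5 Parameter Settings and Scope

**Alphabet size.** By (3), a fixed alphabet such as $N=256$ forces cost $\Omega(n)$. By (4), very large alphabets also hurt the most-even builder: $N=n^{\Omega(1)}$ makes $k$ bounded and forces cost $\Omega(n/\log^4n)$. Theorem 1 attains the optimum with $K$ and $\log N$ both of order $\sqrt{\log n}$.

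**The prefix constraint.** Suppose a node may be cut at any breakpoint. Each stage of Algorithm 1 then needs at most $2M+1$ pieces per box. The proof of Theorem 2 allows $K=\Theta(\log n)$ and gives cost $n^{1-\Omega(1)}$. So the obstruction in Theorem 4 is the requirement to refine codes one bit at a time.

**Scope.** The bounds are asymptotic and do not predict running times on benchmark data. The implied constants in Theorems 2 and 4 do not match. We analyze the exact quantiles defined in [1], whereas its implementation estimates them from a sample.

That implementation also reports every point of a leaf that it reads. Our lower bounds apply to this variant when all $L$ range queries are completed and $Lp=\Omega(1)$, as Lemma 3 of [1] prescribes. We make no claim about running it with a smaller radius.

## 6 Conclusions

Quantile codes of Gaussian projections support sublinear ANN search on every dataset. The best worst-case speedup over a scan is $e^{(\gamma(c)+o(1))\sqrt{\ln n}}$ with the most-even rule and $n^{\Theta(1/\log\log n)}$ with the best rule. For the range-query algorithm of DET-LSH, a polynomial speedup requires cuts that a DE-Tree cannot make.
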